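# ROAM: Mining-aware Mini-batching is Quadratically Faster than Random Mini-batching at Equal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Siamese extreme classifiers are usually trained either on random mini-batches, which rarely contain hard negatives, or on negatives mined by embedding the whole training set. The NGAME paper argued that, when memory is scarce, mini-batching and mining should be designed together. It also asked whether better models and better negatives can be shown to reinforce each other. This paper establishes both for a new method, ROAM, which finds hard negatives by running Pollard's rho walk on the cluster identities of the current model.

Suppose encoders are described by $d$ bits, and one of them fits a task with $L$ labels and short texts at a polylogarithmic margin ratio. ROAM then reaches any constant top-1 error against all $L$ labels after reading $\tilde O(\sqrt{dL})$ examples. It uses $\tilde O(d)$ memory, $O(\log L)$ in-batch fits and no index. Every learner that has the same memory and is fed random mini-batches needs $\tilde\Omega(L)$ examples, whatever its loss, optimizer or memory bank. ROAM's cost is optimal up to logarithmic factors, and a polynomial separation persists at every constant margin ratio above $2\sqrt3$.

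## 1 Introduction

**Overview**: A Siamese extreme classifier embeds data points and label texts with a shared encoder and predicts a nearby label. Late in training, a data point is confused with only a handful of the $L$ labels. Further progress depends on finding these *hard negatives*.

**The Cost of Hard Negatives**: A random mini-batch of size $S$ contains a given label with probability about $S/L$, so it has to be very large to help. Mining avoids large batches, but it embeds and stores every label or data point at each refresh. NGAME [1] lowers the overhead by forming mini-batches from clusters of current embeddings, although each clustering still touches the whole training set.

The analysis in [1] assumes that the embedding and the clustering are both good, and it concerns stationary points of a surrogate loss. Its authors propose, as future work, a virtuous cycle in which low training loss yields good negatives and good negatives yield lower loss.

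**ROAM and Our Contributions**: This paper determines what mining-aware mini-batching can gain under a memory budget.

1. It shows that hard negatives can be mined without an index and without reading most labels. ROAM finds every same-cluster pair in a large random pool of labels while storing little more than those pairs.
2. It proves a virtuous cycle. Low in-batch loss makes the clusters finer, and finer clusters let a larger pool be searched in the same memory. After $O(\log L)$ rounds the top-1 error against *all* labels is small. The label frequencies and the architecture are arbitrary, and nothing is assumed about the clustering.
3. It proves an unconditional memory–sample trade-off for every learner that uses random mini-batches. The same argument shows that ROAM is optimal.

For constant error, and for polylogarithmic text length and margin ratio, the results are as follows.

| Method | Examples read | Memory (bits) |
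|---|---|---|
| Full index or clustering [1, 2] | $\ge L$ per refresh | $\Omega(L)$ |
| Any learner on random mini-batches | $\tilde\Omega(\min\{L,\ dL/M\})$ | $M$ |
| **ROAM** | $\tilde O(\sqrt{dL})$ | $\tilde O(d)$ |
| Any learner | $\tilde\Omega(\sqrt{dL})$ | unlimited |

## 2 Related Work

**Negative Mining**: In-batch sampling [3] and memory banks [4] use randomly drawn examples. ANCE [2], TAS [5] and NGAME [1] first index or cluster an entire collection. Theoretical work has studied sampled mining losses [6], mini-batch selection [7], and the division of memory between batch size and sampled negatives [8].

**Generalization of Contrastive Learning**: For freely chosen embeddings, sample complexity is at least linear in the number of items [9, 10]. Analyses based on U-statistics [11, 12] account for the fact that $n$ examples contain about $n^2$ pairs, but they do not charge for memory. The difficulty addressed here is to exploit those pairs without holding the examples. We know of no earlier top-1 guarantee in which the number of examples read is sublinear in $L$ and the memory is comparable to the model size.

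**Collision Search**: The walk is due to Pollard [13]. Finding many collisions from a few stored points is due to van Oorschot and Wiener [14] and to Beame, Clifford and Machmouchi [15]. Lamberger et al. [16] run such walks through a quantizer to find near-collisions. Lemma 4 is a variant of these methods. ROAM also uses locality-sensitive hashing [17, 18, 19], and it trains each stage on the mistakes of earlier ones, as cascades and boosted hashing do [20, 21]. The new ingredient is the invariant that keeps the walk within memory while the model learns.

**Memory Lower Bounds**: Memory–sample trade-offs are known for learning [22, 23] and for detecting repeats in a stream [24, 25]. Our information argument is in this tradition. The hard task adapts the construction by nearly orthogonal directions of Fischer et al. [26].

## 3 ROAM: Rho-based Online Assembly of Mini-batches

**Notation**: Label $l\in[L]$ has text $z_l$. Each data point $x$ has one relevant label $y$. Labels are numbered by decreasing frequency $w_l=\Pr[y=l]$, so $w_l\le 1/l$. Texts have at most $b$ bits. The class $\mathcal F$ contains at most $2^d$ encoders, where $d\ge1$, and each maps texts to a unit sphere. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log L$, and $L$ is assumed to be large.

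**Cost Model**: In one *read*, a learner receives a label $l$, its text $z_l$, and a data point drawn from that label. It may name the label or have it drawn from $w$. Repeated reads are charged again. Its *memory* is the number of bits carried from one read to the next, including the model and any mini-batch it holds. All learners have free read-only access to random bits.

The output is a score $\psi(x,l,z_l)$. This covers dual encoders, cross-encoders and per-label classifiers. Its error is
$$\operatorname{err}=\Pr\big[\psi(x,l,z_l)\ge\psi(x,y,z_y)\text{ for some }l\ne y\big].$$
A learner *uses random mini-batches* if the labels of its reads are independent draws from $w$, or follow a uniformly shuffled order, and are revealed as they arrive.

**Architecture and Inference**: Fix radii with $0<2r<R\le 1/2$, and call $R/r$ the *margin ratio*. ROAM learns encoders $\mathcal E_1,\dots,\mathcal E_T\in\mathcal F$. It predicts the most frequent label that lies within distance $r$ of $x$ under all of them. Thus $\psi=1/l$ for such labels and $\psi=0$ for the others.

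**Implicit Clustering**: ROAM works with $J$ copies of the label set, called *tables*. A *node* is a pair $(j,l)\in[J]\times[L]$. After round $t$, the *identity* of $(j,l)$ consists of $k$ random hash values of each of $\mathcal E_1(z_l),\dots,\mathcal E_t(z_l)$. The hash functions are independent across tables and rounds. A *cluster* consists of the nodes of one table that share an identity. Clusters are never stored, since an identity can be recomputed with one read.

**Mining by Walking**: A *pool at rate $\lambda$* draws each node $(j,l)$ an independent $\mathrm{Poisson}(\lambda/\sqrt l)$ number of times. A drawn node is *crowded* if a different node of its cluster is also drawn. The crowded nodes are the hard negatives.

To find them, ROAM lets a random function of the current identity choose the next label to read. Two labels from one cluster then have the same successor, so their paths merge. A merge can be detected from sparse checkpoints (Appendix A).

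> **Algorithm 1 (ROAM).** Each table starts as one cluster. For $t=1,\dots,T$:
>
> 1. Draw a pool at rate $\lambda_t=\Lambda G^{t-T}$ and find its crowded nodes by walking, one table at a time.
> 2. Form a mini-batch from the crowded nodes, the *head* labels $l\le\Lambda^2$, and $n_+$ random positive pairs $(x,z_y)$.
> 3. Choose any $\mathcal E_t\in\mathcal F$ that *fits* the mini-batch, meaning that:
>    - at most $D$ of the positive pairs are at distance more than $r$;
>    - at most $D$ of the same-cluster pairs of nodes are at distance less than $R$;
>    - the pairs $l<l'$ of head labels at distance less than $R$ have $\sum(ll')^{-1/2}\le\epsilon/4$.
> 4. Refine the clusters by hashing $\mathcal E_t$.

Here $\epsilon\in(0,1)$ is the target error. Appendix A sets the remaining hyper-parameters. The pool grows by a factor $G$ in each round, which plays the role of NGAME's curriculum.

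## 4 Theoretical Analysis

**Definition 1 (Full loss).** The loss of an encoder is
$$\mathcal L(\mathcal E)=\Pr\big[\|\mathcal E(x)-\mathcal E(z_y)\|>r\big]+\sum_{l<l'}\frac{\mathbb I\big[\|\mathcal E(z_l)-\mathcal E(z_{l'})\|<R\big]}{\sqrt{ll'}},$$
and $\mathcal L^*=\min_{\mathcal E\in\mathcal F}\mathcal L(\mathcal E)$.

The first term is the goodness parameter of [1]. The second counts poorly separated label pairs, with weight of order $1/L$ for a typical pair.

**Theorem 1 (Training Guarantee).** *Fix $R$. In each case below, ROAM makes $O(\log L)$ in-batch fits and has error at most $\epsilon$ with probability $1-O(1/\log L)$.*

*(a) Let $r\le R/\ln^2L$, let $(d+\ln L)/\epsilon\le L/1800$, and let $\mathcal L^*\le\epsilon/\ln^4L$. Then ROAM uses $\tilde O(\sqrt{dL/\epsilon})$ reads and $\tilde O(bd/\epsilon)$ bits.*

*(b) Fix $r$, $\epsilon$ and $\delta>0$, with $\rho:=4r^2/R^2<1/3$. Let $d=L^{o(1)}$ and $\mathcal L^*=0$. Then ROAM uses at most $L^{\frac{1+\rho}{2-2\rho}+\delta}$ reads and $bL^{o(1)}$ bits.*

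Outside the fits, each read needs $O(\log L)$ encoder evaluations. The exponent in (b) is below $1$ when $\delta$ is small.

**Theorem 2 (Limits of Random Mini-batches).** *Let $L$ be even, $m=\lceil18r^{-2}\ln(100L)\rceil$, $m\le d\le L$ and $h=\lfloor d/m\rfloor$. There is a class of at most $2^d$ encoders, on texts of $b=O(m\log m)$ bits, with the following property. Suppose a learner makes at most $Q$ reads and has expected error at most $1/4$ on every task with uniform label frequencies and $\mathcal L^*=0$.*

*(i) If it uses random mini-batches and $M$ bits, then $Q\ge\min\{L/25,\ hL/(75M)\}$.*

*(ii) However it chooses its reads, and with any amount of memory, $Q=\Omega(\sqrt{hL/b})$.*

Taking $\epsilon=1/5$ in Theorem 1 gives the main conclusion.

**Corollary 3 (Separation).** *Fix $R$. Consider the tasks of Theorem 2, with a target expected error of $1/4$.*

*(a) Let $r=R/\ln^2L$ and $\ln^6L\le d\le L/\ln L$. ROAM uses $\tilde O(d)$ bits and $\tilde O(\sqrt{dL})$ reads, and this number of reads is optimal up to logarithmic factors. With $\tilde O(d)$ bits, random mini-batches require $\tilde\Omega(L)$ reads.*

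*(b) Let $R/r>2\sqrt3$ be constant and $\ln^2L\le d\le L^{o(1)}$. With $L^{o(1)}$ bits, ROAM uses $L^{1-\Omega(1)}$ reads, whereas random mini-batches require $L^{1-o(1)}$.*

Complete proofs are in Appendix B.

## 5 Conclusions and Future Work

Letting the model choose what to read next gives a quadratic saving over random mini-batches at equal memory. It makes memory of about the model's size as effective as unlimited memory.

The result has the following limits.

- It concerns ROAM, and it makes no claim about NGAME's $k$-means procedure.
- Fitting a mini-batch is treated as a subroutine. Exhaustive search meets the memory bound, but non-convex optimization is not analysed.
- It assumes one relevant label per data point and read-only random functions.
- The saving is in training, and it requires $d\ll L$. Deployment still embeds each label once.
- Theorem 2(i) does not cover schedules that cycle through a small fixed subset of the labels.

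Multi-label tasks, smaller margin ratios and an experimental evaluation are left open.

## Appendix A: Implementation Details and Hyper-parameters

**Hyper-parameters**: Take a hash family whose values have $O(1)$ bits. Suppose that vectors at distance at most $2r$ collide with probability at least $p_1$, and that vectors at distance at least $R$ collide with probability at most a constant $p_2<1$. Given a growth factor $G\in[2,L]$, set
$$D=\lceil d+3\ln L\rceil,\qquad \Lambda^2=600D/\epsilon .$$
Let $k$ and then $T$ be the least integers with
$$p_2^k\le G^{-2}D^{-3},\qquad (G^2p_1^k)^T\ge L\Lambda^2 .$$
Finally, set
$$J=\lceil3p_1^{-kT}\ln L\rceil,\qquad n_+=\lceil16DT/\epsilon\rceil,\qquad B=\lceil G^2D\ln^2L+2\Lambda^2\ln L\rceil .$$

The choice is *admissible* if $\Lambda^2\le L$ and $G^2p_1^k\ge2$. In that case
$$T\le\lceil2\log_2L\rceil\le3\ln L\le\min\{D,J\}.$$
ROAM aborts if a walk fails, if a round has more than $B$ crowded nodes, or if no encoder fits.

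**The Walk**: Fix a table and write $c(l)$ for the identity of label $l$. In a sequence $l_1,l_2,\dots$, call index $i$ a *repeat* if $c(l_i)$ occurred earlier, and *new* otherwise.

**Lemma 4.** *Let $\pi$ be a distribution on $[L]$ and let $n,B\ge1$. There is a procedure that defines independent draws $l_1,\dots,l_n\sim\pi$, makes $O(n)$ reads, and stores $O(B)$ indices and identities. It reports failure if there are more than $B$ repeats. Otherwise it lists every repeat together with the first label that had the same identity.*

*Proof.* Take from the read-only randomness a function $\varphi$ from identities to labels, and a list $\sigma_1,\sigma_2,\dots$. All their values are independent draws from $\pi$. Put $l_1=\sigma_1$ and
$$l_{i+1}=\begin{cases}\varphi(c(l_i))&\text{if $i$ is new},\\ \sigma_{i+1}&\text{if $i$ is a repeat.}\end{cases}$$
Each step uses a random value not used before, so the $l_i$ are independent draws from $\pi$. The repeats cut the sequence into *trails*, each ending at a repeat.

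Let $\Delta=\lceil n/B\rceil$. For each finished trail, store its starting index. Also store a *checkpoint* $(i,l_i,c(l_i))$ at each of its new indices divisible by $\Delta$, and at its last new index if it has one.

To process the trail starting at $a$, iterate $u_a=\sigma_a$ and $u_{i+1}=\varphi(c(u_i))$. Stop when $c(u_i)$ matches a stored checkpoint. Until then, add a provisional checkpoint whenever $\Delta$ divides $i$.

Let $s$ be the repeat that ends this trail, and let $s'$ be the new index with the same identity. We have $u_i=l_i$ for $a\le i\le s$, and no match occurs before $s$. We claim that the first match is between an index $q$ and a checkpoint $q'$ satisfying
$$0\le q-s=q'-s'<\Delta .$$

- If $s'<a$, the walk retraces the identities of an earlier trail from $s'$. It meets that trail's next checkpoint $q'$ in fewer than $\Delta$ steps. Identities at new indices are distinct, so nothing matches sooner.
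- If $s'\ge a$, the identities cycle from $s'$ onward through $s-s'$ distinct values. None of these occurs at an index before $s'$. So the first checkpoint to be matched is the first multiple $q'\ge s'$ of $\Delta$, and it is matched at $q=q'+s-s'$.

Now regenerate the two stretches ending at $q$ and $q'$, going back $\Delta$ steps or until either trail starts. This takes $O(\Delta)$ reads from the preceding checkpoints or trail starts. Step through the two stretches together. Indices in $[a,s)$ are new, so the first pair of equal identities is at $(s,s')$. Record the two labels and discard the provisional checkpoints from $s$ onward. If $s>a$, add the checkpoint $s-1$.

Stop once $s>n$, once the walk passes $n+\Delta$ without a match, or once $B+1$ repeats have been found. At most $\min\{n,B\}+1$ trails are processed. Together they cost $O(n)$ reads, plus $O(\Delta)$ for each trail, which is $O(n)$ in all. The number of stored records is $O(n/\Delta+B)=O(B)$. ∎

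In each table and round, ROAM applies Lemma 4 with fresh randomness, with $\pi(l)\propto l^{-1/2}$, and with $n\sim\mathrm{Poisson}(\lambda_t\sum_l l^{-1/2})$. The draws then form a pool at rate $\lambda_t$. When a table is finished, ROAM discards its checkpoints and every listed pair whose two labels coincide. The endpoints of the remaining pairs are exactly the crowded nodes of that table.

## Appendix B: Theoretical Analysis and Full Proofs

### B.1 Proof of Theorem 1: ROAM Generalizes to All Labels

**Theorem 5 (Theorem 1 restated for general parameters).** *Suppose the hyper-parameters are admissible and $\mathcal L^*\le\epsilon/(J\ln^2L)$. With probability $1-O(1/\log L)$, ROAM has error at most $\epsilon$, makes $\tilde O(J\sqrt{dL/\epsilon})$ reads, and uses $\tilde O(bd(G^2+1/\epsilon))$ bits.*

Let $H_t$ be the graph joining distinct nodes that share a cluster after round $t$. Let $\Phi_t$ be the expected number of crowded nodes under $H_t$ in a fresh pool at rate $\lambda_t$. Thus $\Phi_t$ is a function of $H_t$. We will maintain the invariant
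$$\Phi_t\le36D. \tag{1}$$

The number of crowded nodes is at most the number of ordered same-cluster pairs in the pool. Since $\sum_l l^{-1/2}\le2\sqrt L$,
$$\Phi_0\le4JL\lambda_0^2\le 16\ln L\cdot\frac{L\Lambda^2}{(G^2p_1^k)^T}\le36D .$$

Steps 1–3 condition on the first $t-1$ rounds and assume (1) for $t-1$. They show that round $t$ succeeds and preserves (1), except with probability $O(1/\ln^2L)$. A union bound then covers all $T\le3\ln L$ rounds. Step 4 bounds the error and Step 5 counts resources.

#### Step 1: Enlarging the Pool

Consider $H_{t-1}$ at rate $\lambda_{t-1}$. For a node $v$, let $\alpha_v$ be the probability that it is drawn. Let $\beta_v$ be the probability that another node of its cluster is drawn, and let $\mu_v$ be the expected number of such nodes. Then $\Phi_{t-1}=\sum_v\alpha_v\beta_v$, and independence gives
$$\beta_v\ge1-e^{-\mu_v}\ge\frac{\mu_v}{1+\mu_v}.$$
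A cluster has at most one drawn node that is not crowded, so $\mu_v\le\Phi_{t-1}+1$. The expected number of edges inside the pool is therefore
$$\tfrac12\sum_v\alpha_v\mu_v\le\tfrac12(\Phi_{t-1}+2)\Phi_{t-1}\le(36D)^2 .$$

Since $1-e^{-Ga}\le G(1-e^{-a})$, multiplying the rate by $G$ multiplies each of $\alpha_v,\beta_v,\mu_v$ by at most $G$. So under $H_{t-1}$ at rate $\lambda_t$,
$$\mathbb E[\text{crowded nodes}]\le36G^2D,\qquad \mathbb E[\text{edges}]\le(36GD)^2. \tag{2}$$

#### Step 2: The Mini-batch Can Be Stored and Fitted

By (2) and Markov's inequality, there are at most $G^2D\ln^2L$ crowded nodes, except with probability $36/\ln^2L$.

Fix a table, and let $N_l$ be the number of times label $l$ is drawn. The number of repeats is at most the number of crowded nodes plus $Z=\sum_l(N_l-1)_+$. If $N\sim\mathrm{Poisson}(a)$, then $\mathbb E\,2^{(N-1)_+}=\cosh a\le e^{a^2/2}$. Hence
$$\Pr[Z>2\Lambda^2\ln L]\le2^{-2\Lambda^2\ln L}\,e^{\Lambda^2(1+\ln L)/2}\le L^{-\Lambda^2/3}\le L^{-200D}.$$
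Admissibility gives $J\le4G^{2T}\ln L\le4L^{2D}\ln L$, so a union bound over the tables shows that no walk fails.

Let $\mathcal E^*$ attain $\mathcal L^*$. It meets the condition on head labels. The expected number of same-cluster pairs in the pool that it places within distance less than $R$ is at most
$$J\Lambda^2\mathcal L^*\le600D/\ln^2L .$$
The expected number of positive pairs that it places beyond distance $r$ is at most
$$n_+\mathcal L^*\le17D/\ln^2L .$$
By Markov's inequality, $\mathcal E^*$ fits the mini-batch except with probability $O(1/\ln^2L)$.

#### Step 3: Low In-batch Loss Restores the Invariant

For $\mathcal E\in\mathcal F$, let $H^{\mathcal E}$ consist of the edges of $H_{t-1}$ whose labels are at distance less than $R$ under $\mathcal E$. Let $\nu_{\mathcal E}$ be the size of a largest matching of $H^{\mathcal E}$ inside a pool at rate $\lambda_t$.

Call $\mathcal E$ *bad* if $\Pr[\nu_{\mathcal E}\le D]<e^{-D}$. An encoder that fits has $\nu_{\mathcal E}\le D$ on the actual pool. So the probability that some bad encoder fits is at most $2^de^{-D}\le L^{-3}$.

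We may therefore assume that $\mathcal E_t$ is not bad. By Lemma 6, the largest matching of $H^{\mathcal E_t}$ in a *fresh* pool has expected size at most $10D+8\le11D$.

Every other edge of $H_{t-1}$ survives the new hash functions with probability at most $p_2^k$. Let $Y$ be the expected number of these surviving edges inside a fresh pool. This is a function of the new hash functions. Averaging over them and using (2),
$$\mathbb EY\le p_2^k(36GD)^2\le1296/D .$$
Thus $Y\le D$, except with probability $1296/D^2$.

It follows that the largest matching of $H_t$ in a fresh pool has expected size at most $12D$. A cluster with $N\ge2$ drawn nodes contains a matching of size $\lfloor N/2\rfloor\ge N/3$. Hence $\Phi_t\le36D$, which is (1).

#### Step 4: From the Invariant to the Error

Call two labels *confusable* if they are within distance $2r$ under every $\mathcal E_t$. By the triangle inequality, an error on $(x,y)$ requires one of two events. Either some $\mathcal E_t$ places $x$ and $z_y$ more than $r$ apart, or $y$ is confusable with a label $l<y$.

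*Positive pairs.* Suppose an encoder places a random positive pair beyond distance $r$ with probability more than $\epsilon/(2T)$. Its expected number of such pairs in a mini-batch exceeds $8D$. By the Chernoff bound, it fits with probability at most $e^{-D}$. So, except with probability $TL^{-3}$, no such encoder is ever chosen. The first event then has probability at most $\epsilon/2$.

*Head labels.* Suppose $y\le\Lambda^2$ is confusable with $l<y$. Then $(l,y)$ is a head pair at distance less than $R$ under $\mathcal E_1$, and $w_y\le1/y\le(ly)^{-1/2}$. By the fitting condition, these labels have total frequency at most $\epsilon/4$.

*Tail labels.* We first show that every confusable pair shares a cluster in some table. Fix a pair. The hash functions of round $t$ are drawn after $\mathcal E_t$ is chosen. So in any round where the pair is within distance $2r$, its $k$ new hash values agree with conditional probability at least $p_1^k$, independently across tables.

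We can therefore couple the run with independent $\mathrm{Bernoulli}(p_1^k)$ variables, one for each table and round, such that a success implies agreement in every such round. The probability that the pair is confusable and yet separated in all tables is then at most
$$(1-p_1^{kT})^J\le L^{-3}.$$
A union bound covers all pairs.

Now suppose $y>\Lambda^2$ is confusable with $l<y$, and that they share a cluster in table $j$. In a fresh pool at rate $\lambda_T=\Lambda$, the node $(j,y)$ is crowded with probability at least
$$\big(1-e^{-\Lambda/\sqrt y}\big)\big(1-e^{-\Lambda/\sqrt l}\big)\ge\frac{\Lambda^2}{4y}\ge\frac{\Lambda^2w_y}4 .$$
By (1), these labels have total frequency at most $4\Phi_T/\Lambda^2\le\epsilon/4$.

The three contributions add up to at most $\epsilon$.

#### Step 5: Counting Resources

The rates $\lambda_t$ grow geometrically, so the walks use $O(J\Lambda\sqrt L)$ reads in expectation. Markov's inequality turns this into the required bound at the cost of a factor $\ln L$. Head labels and positive pairs use $O(T^2\Lambda^2)\le O(T^2\Lambda\sqrt L)$ reads.

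At any time, ROAM stores at most $T$ encoders and $O(B+n_++\Lambda^2)$ texts, indices and identities. An identity has $O(kT)=O(\log^2L)$ bits. This proves Theorem 5. ∎

**Proof of Theorem 1(a).** Use random hyperplanes [18], which separate two vectors at angle $\theta$ with probability $\theta/\pi$. Unit vectors at distance $s$ have an angle in $[s,\pi s/2]$, so we may take $p_1=1-r$ and $p_2=1-R/\pi$.

Let $G=2$. The hypotheses give $\Lambda^2\le L$ and $k=O(\ln L/R)$, so $rk=O(1/\ln L)$. Hence the parameters are admissible, $p_1^{kT}=\Omega(1)$, and $J=O(\ln L)$. Now apply Theorem 5. ∎

**Proof of Theorem 1(b).** Andoni and Indyk [19] give Euclidean hash families with constant $p_1,p_2$ and with $\rho':=\ln p_1/\ln p_2\le(2r/R)^2+\delta'$, for any fixed $\delta'>0$. Rehashing their values at random to $O(1)$ bits raises $p_2$ by an arbitrarily small constant, so we may assume that the values are short.

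Choose $\ln G=\sqrt{\ln D\ln L}$. Then $D=G^{o(1)}$ and $G=L^{o(1)}$. We get $p_1^k=G^{-2\rho'+o(1)}$, so the parameters are admissible. Also $(G^2p_1^k)^T=L^{1+o(1)}$, and therefore $J=L^{\rho'/(1-\rho')+o(1)}$. Apply Theorem 5 with $\delta'$ small, noting that $\frac12+\frac{\rho}{1-\rho}=\frac{1+\rho}{2-2\rho}$. ∎

### B.2 Proof of Theorem 2: Random Mini-batches Need Large Memory

Labels will come in twins. One example on its own carries no information about the correct encoder, so the learner has to remember an example until its twin arrives.

#### Step 1: Constructing the Task

Split the labels into $L/2$ groups of two. Split the groups into $h$ blocks, each holding at most a $2/h$ fraction of them. Write $\beta(g)$ for the block of group $g$. Choose unit vectors $c_g$ at pairwise distance at least $1$, which is possible in $O(\log L)$ dimensions.

A text is a pair $(g,a)$ with $a\in\mathbb Z_{2m}^m$. For $V=(v_1,\dots,v_h)$ with $v_\beta\in\{\pm1\}^m$, define
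$$\mathcal E_V(g,a)=\frac1{\sqrt2}\Big(c_g,\ \cos\frac{\pi\langle a,v_{\beta(g)}\rangle}m,\ \sin\frac{\pi\langle a,v_{\beta(g)}\rangle}m\Big).$$
These encoders form the class $\mathcal F$. There are at most $2^{hm}\le2^d$ of them.

Draw $V$ uniformly. For each group, independently draw $A_g=(a,u)$ uniformly from $\mathbb Z_{2m}^m\times\{\pm1\}^m$. Writing $v=v_{\beta(g)}$, give each of its two labels one data point:

| | Data point | Label text |
|---|---|---|
| First label | $(g,\ a)$ | $(g,\ a+u)$ |
| Second label | $(g,\ a+u+v)$ | $(g,\ a+v)$ |

By Hoeffding's inequality, $|\langle u,v\rangle|\le rm/3$ holds in all groups, except with probability $Le^{-mr^2/18}\le0.01$. When it holds, $\mathcal E_V$ has zero loss:

- Positive pairs are at distance at most $\pi r/(3\sqrt2)<r$.
- Twin labels differ in phase by $\pi(1-\langle u,v\rangle/m)\in[\pi/2,3\pi/2]$, so they are at distance at least $1$.
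- Labels from different groups are at distance at least $1/\sqrt2>R$.

Let $X^l$ denote the data point and text of label $l$. Given $V$, each row of the table is a uniform point of $\mathbb Z_{2m}^m$ together with its shift by an independent uniform sign vector. So each $X^l$ is independent of $V$.

#### Step 2: Bounding the Information Gained per Read

Assume $Q\le L/2$. Let $W_t$ be the memory after $t$ reads. Let $U_t$ consist of the learner's random bits and the label indices $l_1,\dots,l_t$ read so far. We give $U_t$ to the learner for free.

Given $U_t$, the next index is independent of the task and of $W_t$. It falls in any given group with probability at most $4/L$. By data processing and the chain rule,
$$I(V;W_{t+1}\mid U_{t+1})\le I(V;W_t\mid U_t)+I(V;X^{l_{t+1}}\mid W_t,U_{t+1}).$$

Fix a value of $U_t$, and let $l$ be a label in group $g$. The example $X^l$ is independent of $V$ and is a function of $(A_g,V)$. Hence
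$$I(V;X^l\mid W_t)\le I(V,W_t;X^l)=I(W_t;X^l\mid V)\le I(W_t;A_g\mid V).$$
The $A_g$ are independent given $V$, so $\sum_gI(W_t;A_g\mid V)\le H(W_t)\le M$. Each read therefore adds at most $4M/L$ bits of information, and
$$I(V;W_Q\mid U_Q)\le4QM/L. \tag{3}$$

#### Step 3: Bounding the Error

Let $\delta_\beta$ be the total variation distance between the law of $v_\beta$ given $(W_Q,U_Q)$ and the uniform law. The $v_\beta$ are independent, so
$$\sum_\beta I(v_\beta;W_Q\mid U_Q)\le I(V;W_Q\mid U_Q).$$
Combining this with (3), Pinsker's inequality and Jensen's inequality gives, for a uniformly random group $g$,
$$\mathbb E\,\delta_{\beta(g)}\le\sqrt{\frac2h\cdot\frac{\ln2}2\cdot\frac{4QM}L}\le\sqrt{\frac{3QM}{hL}} .$$

Condition on $(W_Q,U_Q)$, which fixes the score $\psi$. Consider a group $g$ neither of whose labels was read. Its variable $A_g$ is still uniform and independent of $V$.

Suppose first that $v=v_{\beta(g)}$ is uniform. Seen from the first data point, the two label texts lie at offsets $(u,v)$. Seen from the second, they lie at offsets $(-v,-u)$. In both cases the data point is uniform and independent of the offsets, so the two configurations have the same law. A correct prediction requires opposite strict inequalities between the two scores in the two cases. The expected error on this group is therefore at least $1/2$.

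For the actual law of $v$, it is at least $1/2-\delta_{\beta(g)}$. At most a $2Q/L$ fraction of the groups is read, so
$$\mathbb E\operatorname{err}\ge\frac12-\frac QL-\sqrt{\frac{3QM}{hL}} .$$
If $Q<L/25$ and $QM<hL/75$, the right side exceeds $0.26$. But the hypothesis and Step 1 give $\mathbb E\operatorname{err}\le0.25+0.01$. This proves (i).

For (ii), renumber the labels by a uniformly random permutation. This preserves uniform frequencies and zero loss. Any learner on the renumbered task can be simulated from a shuffled stream of the original task:

- When it names an index for the first time, assign the next example of the stream to that index.
- Answer repeated reads from storage.
- At the end, assign the remaining indices at random.

The simulation has the same expected error and stores $O(Qb)$ bits. Part (i) gives $Q\ge\min\{L/25,\ \Omega(hL/(Qb))\}$, and hence $Q=\Omega(\sqrt{hL/b})$. ∎

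### B.3 Supporting Results

**Lemma 6.** *Retain the vertices of a finite graph independently, with arbitrary probabilities. Let $\nu$ be the size of a largest matching among the retained vertices. If $\Pr[\nu\le D]\ge e^{-D}$ for an integer $D\ge1$, then $\mathbb E\nu\le10D+8$.*

*Proof.* Talagrand's convex distance inequality [27] states that, for an event $A$ in a product space and any $t>0$,
$$\Pr[A]\cdot\Pr[d_A\ge t]\le e^{-t^2/4},\qquad\text{where}\quad d_A(\omega)=\sup_{\alpha\ge0,\ \|\alpha\|_2=1}\ \min_{\omega'\in A}\sum_{i:\,\omega_i\ne\omega'_i}\alpha_i .$$

Let $A=\{\nu\le D\}$, and suppose $\omega$ retains a matching of size $s>D$. Put weight $(2s)^{-1/2}$ on each of its $2s$ endpoints. Every $\omega'\in A$ lacks an endpoint of at least $s-D$ of these edges, so $d_A(\omega)\ge(s-D)/\sqrt{2s}$. Therefore
$$\Pr[\nu\ge s]\le e^{D-(s-D)^2/(8s)}\le e^{-(s-10D)/8}.$$
Summing over $s$ gives $\mathbb E\nu\le10D+\sum_{i\ge1}e^{-i/8}\le10D+8$. ∎
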